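# Moment-balanced coresets accelerate quantum machine learning models with near-optimal generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum neural networks (QNNs) and quantum kernels can be trained faster on a small weighted subset of the data. Huang, Wang, Du and Yuan bounded the resulting increase in generalization error by a multiple of the covering radius $\delta_c$, assuming zero training loss. We give a classical polynomial-time selection method with a smaller error and no such assumption. Given a cover with $K$ cells, it selects $k\ge16K$ examples. For a QNN with $m$ trainable gates and encoding bandwidth $\lambda$, the added error is $O\big((e^{2\lambda\delta_c}-1)\sqrt{Km\log m}/k\big)$ in every feature dimension. For bounded $\lambda\delta_c$, about $\sqrt{KN_t}$ examples therefore retain the guarantee of all $N_t$. Larger budgets give higher powers of $\delta_c$, and zero training loss gives a further gain. For $\lambda\delta_c=O(1)$ in high dimension, we prove a lower bound for all selection rules that matches within a factor $O(\sqrt{\log m})$. We also improve the corresponding bound for quantum kernels.

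## 1 Introduction

Quantum neural networks (QNNs) and quantum kernels are two standard models of quantum machine learning (QML), and both pay for every training example with circuit executions. A pass of gradient descent runs circuits for each example, and a kernel matrix needs a circuit for each pair of examples.

Huang, Wang, Du and Yuan [1] proposed to reduce this cost by training on the centers of a cover of the data. Consider $N_t$ examples with $d_x$ features and $n_c$ classes, and a $d$-layer QNN with $m$ parameters and encoding weights $w_j$. For normalized labels and observable, their main theorem bounds the generalization error by

$$
O\left(\sqrt{\frac{m\log m+\log(1/\delta)}{N_t}}+\delta_c\Big(\lambda_\eta n_c+d\sqrt{d_x}\max_j|w_j|\Big)\right), \tag{1}
$$

where $\delta_c$ is the radius of the cover. The theorem assumes zero loss on the coreset and $\lambda_\eta$-Lipschitz class probabilities.

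The second term decays slowly. With $K$ centers the radius is typically of order $K^{-1/d_x}$, and in high dimension it may not decrease at all. A random subset of size $k$ has error $O(\sqrt{m\log m/k})$ [2], which ignores the geometry of the data and yet is often smaller. How small can the generalization error on $k$ well-chosen examples be?

In this study we show that the gains from geometry and from averaging multiply, and that a further factor $\sqrt{K/k}$ is available. Write $a=2\lambda\delta_c$, where $\lambda=O(d\sqrt{d_x}\max_j|w_j|)$ is the bandwidth of the encoding. For $a\le1$, Theorem 1 replaces the second term of (1) by

$$
O\left(\frac{a^{p+1}}{(p+1)!}\cdot\frac{\sqrt{Km\log m}}{k}\right)
\qquad\text{whenever}\quad k\ge16K\binom{d_x+p}{p}.
$$

The choice $p=0$ is available in every dimension. Both assumptions of (1) are removed, and the bound holds for all parameter values at once. Theorem 2 gives a stronger bound when the training loss is zero. Theorem 3 gives lower bounds for every selection rule, and Theorem 4 treats quantum kernels.

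## 2 Related works

Earlier work falls into two groups: methods for selecting data, and generalization bounds for QML models.

**Data selection algorithms.** The covering argument behind (1) is due to Sener and Savarese [4]. Axiotis et al. [5] combine clustering with sampling, and obtain an error that decays as $k^{-1/2}$. Sahin et al. [6] study score-based selection for quantum models empirically. Recombination [7, 8] finds positive weights that preserve prescribed moments exactly. Together with Taylor's theorem, it gives error $O(a^{p+1}/(p+1)!)$ in our setting.

Discrepancy theory gives errors of order $1/k$ for analytic functions of an inner product [9], for reproducing kernel spaces [10, 11], and for attention [12]. The tensor-power features that we use come from this literature. Closest in method is the work of Chen et al. [13], which combines polynomial expansion, discrepancy and partitioning in data structures for streaming attention. Our rounding step is a variant of the Lovett–Meka walk [14] and of the cube method [15].

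We add three things. First, the losses of any re-uploading circuit lie in one classically computable kernel space, with a norm controlled by $K$ and $a$ alone. Given this fact, the methods of [10, 11] also yield a $1/k$ rate. Second, our rounding preserves moments exactly on the selected subset, which supplies the factor $a^{p+1}$ with no logarithmic loss. Third, we prove a lower bound for the trained circuit itself.

**Generalization of QML models.** The full-sample terms in our bounds are of the type proved in [2] for QNNs and in [3] for quantum kernels. We use the trigonometric form of circuit outputs [16]. Theorem 2 combines the standard fast rate for interpolation with the sparsification approach to sampling recovery [17], using a theorem of Cohen, Nelson and Woodruff [18].

## 3 Preliminaries

This section fixes the learning problem and the two models. The letters $C,c$ denote positive absolute constants that may change from line to line. A subscript $p$ allows dependence on $p$.

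### 3.1 Foundations of machine learning

The training set $\{(x_i,y_i)\}_{i=1}^{N_t}$ is drawn i.i.d., with $x_i\in\mathbb R^{d_x}$ and labels in a set of $n_c$ points of $[-1,1]$. For a hypothesis $f$ and a loss $l$, the true and empirical risks are

$$
R=\mathbb E\,l(f(x),y),\qquad R_e=\frac1{N_t}\sum_i l(f(x_i),y_i).
$$

Unless stated otherwise, $l(f,y)=(f-y)^2$, as in the QNN analysis of [1].

### 3.2 Coresets in machine learning

A coreset of size $k$ is a probability vector $\gamma\in\mathbb R^{N_t}$ with at most $k$ nonzero entries. Its risk and generalization error are

$$
R_c=\sum_i\gamma_i\,l(f(x_i),y_i),\qquad G_c=|R-R_c|.
$$

**Definition 1 (Cover).** A $K$-cover partitions the training set into at most $K$ cells, each carrying a single label. One point $c_j$ of cell $j$ is its center. The radius $\delta_c$ is the largest Euclidean distance from a point to the center of its cell.

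The class-wise greedy algorithm of [1] produces such a cover. Our upper bounds hold for any cover.

### 3.3 Quantum neural networks

A QNN applies fixed quantum channels and Pauli rotations $e^{-i\phi_gP_g/2}$ to a fixed state. Its output $f_\theta(x)$ is the expectation of an observable of norm at most one. The parameters are $\theta\in[-1,1]^m$, and rotation $g$ has angle

$$
\phi_g=o_g+w_gx_{j(g)}.
$$

The offset $o_g$ is a constant or $\pi$ times a parameter. The encoding weight $w_g$ is a constant $\bar w_g$, possibly zero, or $\bar w_g$ times a parameter. Parameters may be shared, and $J$ denotes the number of rotations with a trainable offset. The *bandwidth* is

$$
\lambda=\Big(\sum_j\Omega_j^2\Big)^{1/2},\qquad \Omega_j=\sum_{g:\,j(g)=j}|\bar w_g|.
$$

The circuits of [1] have $\lambda\le2d\sqrt{d_x}\max_j|w_j|$.

If the encoding weights are fixed, set $\Lambda=2+J$. If some are trained, assume $\|x\|\le r$ almost surely and set $\Lambda=2+J+\lambda r+p$, where $p$ is the degree chosen in Section 4. The complexity of the model is

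$$
D=m\log\Lambda .
$$

Thus $D=O(m\log(2m))$ when the encoding is fixed and each parameter is used once.

### 3.4 Quantum kernels

A circuit of the same form without parameters prepares a state $\rho(x)$ and defines the kernel $\operatorname{tr}[\rho(x)\rho(x')]$. The hypotheses are $f_W(x)=\operatorname{tr}[W\rho(x)]$, where $W$ is Hermitian and $\|W\|_{\rm HS}\le B$. We take $B\ge1$.

## 4 Coreset selection for QML models

We first describe the features that the algorithm balances, and then give its pseudocode. Fix a $K$-cover, a degree $p\ge0$ and a budget

$$
k\ge16K\binom{d_x+p}{p}. \tag{2}
$$

Define

$$
a=2\lambda\delta_c,\qquad T_p(a)=\sum_{s>p}\frac{a^s}{s!},\qquad
\Gamma_p(a)=\min\Big\{1,\ T_p(a)\sqrt{K/k}\Big\}.
$$

In particular, $T_0(a)=e^a-1$.

Let $\mathcal P\subseteq\mathbb R^{N_t}$ consist of the vectors that agree on each cell with a polynomial in $x_i$ of degree at most $p$. By (2), $\dim\mathcal P\le k/16$. For $i$ in cell $j$, put $u_i=(x_i-c_j)/\delta_c$ and

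$$
\Phi_i=e_j\otimes\bigoplus_{s>p}\sqrt{\frac{a^s}{s!\,T_p(a)}}\;u_i^{\otimes s}.
$$

If $a=0$, put $\Phi_i=0$. In either case $\|\Phi_i\|\le1$. Only the Gram matrix $\mathsf G$ of these vectors is needed. Its entries are $T_p(a\langle u_i,u_{i'}\rangle)/T_p(a)$ within a cell and zero between cells.

> **Algorithm 1: Moment-balanced coreset selection.**
>
> **Input:** the data, a $K$-cover, $\lambda$, $p$ and $k$. **Output:** a coreset $\gamma$ of size $k$.
>
> Start with $\gamma_i=1/N_t$. While $\gamma$ has $n>k$ nonzero entries, perform one round:
>
> 1. Let $I$ index the $\lceil n/2\rceil$ smallest nonzero weights.
> 2. Let $V$ be the space of $\xi\in\mathbb R^I$ for which $\Delta=(\gamma_i\xi_i)_{i\in I}$ is orthogonal to the restriction of $\mathcal P$ to $I$, and to all eigenvectors of $\mathsf G_{I\times I}$ with eigenvalue above $8$.
> 3. Use the random walk of Lemma 2 to draw $\xi\in V\cap[-1,1]^I$ with at least $|I|/4$ entries equal to $-1$.
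> 4. Replace $\gamma_i$ by $\gamma_i(1+\xi_i)$ for $i\in I$.

Each round removes at least an eighth of the remaining examples and preserves the moments of degree at most $p$ in every cell. The algorithm runs in expected polynomial time in real arithmetic. It executes no quantum circuit, and it depends on the model only through $\lambda$. The QNN or kernel machine is then trained on $R_c$.

## 5 Generalization ability of QML models under coreset selection

As in [1], we use $G_c\le|R-R_e|+|R_e-R_c|$ and call the last term the coreset error. We begin with QNNs. All proofs are in the Appendix.

**Theorem 1 (Generalization error of QNNs on the coreset).** *Assume (2), and let $\gamma$ be the output of Algorithm 1. With probability at least $1-\delta$, every $\theta$ satisfies*

$$
G_c\le C\sqrt{\frac{D+\log(1/\delta)}{N_t}}
+C\,\Gamma_p(a)\min\left\{1,\sqrt{\frac{D+\log(1/\delta)}{k}}\right\}. \tag{3}
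$$

Since $\Gamma_0(a)\le\min\{1,a\}$, the coreset error for $p=0$ is, up to a constant, no larger than either the random-sampling bound or the second term of (1) for the same cover. For $a\le1$ and $k=16K$, it already improves on (1) by a factor $\sqrt{D/K}$ when $K>D$. From there it decreases as $1/k$.

The theorem also improves on moment matching alone. If $a^{p+1}/(p+1)!\le1$, then $a\le(p+2)/2$, and so $T_p(a)\le2a^{p+1}/(p+1)!$. At constant confidence, (3) multiplies the moment-matching bound by $O(\sqrt{K\min\{D,k\}}/k)$.

For $p=0$, the full-sample term dominates (3) as soon as

$$
k\ge16K+(e^a-1)\sqrt{KN_t}.
$$

For example, let the features be uniform on the unit sphere with $d_x\ge C\log N_t$, and let $\lambda=O(1)$. With high probability all pairwise distances exceed one. Then $\delta_c\ge1$ for every $K<N_t$, and the second term of (1) does not decay. With one cell per class, Theorem 1 retains the full-sample rate using $O(\sqrt{n_cN_t})$ examples.

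We next return to the zero-loss hypothesis of [1], under which $G_c=R$.

**Theorem 2 (Generalization error of interpolating QNNs).** *Assume (2). A classical randomized polynomial-time algorithm selects $O(k)$ examples with the following property. With probability at least $1-\delta$, every $\theta$ with zero loss on them satisfies*

$$
R\le C\,\frac{m\log(\Lambda N_t)+\log(1/\delta)}{N_t}
+C\min\left\{\Gamma_p(a)^2,\ \min\{1,a^2\}\frac{m\log(\Lambda k)+\log(1/\delta)}{k}\right\}.
$$

For $p=0$ and $a\le1$, the term of order $a$ in (1) becomes $a^2\min\{K,m\}/k$, up to a logarithm.

The next theorem limits every selection rule, including rules that know the circuit and the distribution and have unlimited running time.

**Theorem 3 (Lower bounds for all coresets).** *Fix $p\ge0$. Let $a_0>0$, $2\le m\le J$ and $D_0=m\log(1+J/m)$. Suppose that*

$$
16K\le k\le c_pKd_x^{p+1},\qquad \min\{D_0,d_x\}\ge C_p\log k .
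$$

*Each statement below holds for some QNN and some finitely supported distribution on $\mathbb R^{d_x}\times[-1,1]$. The QNN has $m$ parameters, at most $J$ trainable rotations, fixed encoding weights and $\operatorname{poly}(k,J)$ gates. Every sample from the distribution has a $K$-cover with $a\le a_0$.*

*(a) For any $k$ points of the support and any real weights summing to one, every minimizer of $R_c$ satisfies*

$$
R-R_c\ge c_p\,\Gamma_p(a_0/32)\sqrt{\frac{\min\{D_0,\,k,\,Kd_x\}}{k}} .
$$

*(b) If $p=0$, some parameter has zero true risk, but for any $k$ points of the support there is a parameter with zero loss on them and*

$$
R\ge c\min\left\{\Gamma_0(a_0/32)^2,\ \min\{1,a_0^2\}\frac{D_0}{k\log k}\right\}.
$$

These bounds hold for every $N_t$, so they concern the second terms of Theorems 1 and 2. We have $D/D_0=O(\log m)$ always, and $D/D_0=O(1)$ when $J\ge m^2$.

For $p=0$, the term $Kd_x$ is redundant. Part (a) then matches the coreset error in (3) up to $\sqrt{D/D_0}$ and a constant rescaling of $a$. In particular, the exponential dependence on $a$ is necessary. Part (b) similarly matches Theorem 2 up to logarithms.

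For any fixed $p$, suppose that (2) and the hypotheses of Theorem 3 both hold, with $a\le1$, $J\ge m^2$ and $D\le\min\{k,Kd_x\}$. The optimal worst-case coreset error is then

$$
\Theta_p\left(a^{p+1}\frac{\sqrt{KD}}{k}\right).
$$

It gains one power of $a$ each time the budget per cell passes another power of $d_x$.

We finally turn to quantum kernels.

**Theorem 4 (Generalization error of quantum kernels on the coreset).** *Assume (2), and let $\gamma$ be the output of Algorithm 1. Each bound below holds with probability at least $1-\delta$ for all $W$ with $\|W\|_{\rm HS}\le B$.*

*(a) For the squared loss,*

$$
G_c\le CB^2\sqrt{\log(e/\delta)}\left(\frac1{\sqrt{N_t}}+\frac{\Gamma_p(a)}{\sqrt k}\right).
$$

*(b) For the loss $|\min\{1,\max\{-1,f\}\}-y|$ used in [1],*

$$
G_c\le CB\sqrt{\log(e/\delta)}\left(\frac1{\sqrt{N_t}}+\frac{\min\{1,a\sqrt K\}}{\sqrt k}\right).
$$

For bounded $a$, part (a) retains the full-sample rate with $O(KN_t)$ kernel entries in place of $N_t^2$.

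The feature map analyzed in [1] applies $\exp(i\sum_jx_jZ_j+i\sum_{j<j'}x_jx_{j'}Z_jZ_{j'})$ twice on $N_q$ qubits, with $|x_j|\le r$. Its angles are linear in the extended features $(x_j,\ x_jx_{j'}/\sqrt{2r})$. For these features $\lambda^2=16N_q(1+(N_q-1)r)$, and squared distances grow by a factor of at most $1+(N_q-1)r$. In terms of the original radius,

$$
a\le8\delta_c\sqrt{N_q}\,\big(1+(N_q-1)r\big).
$$

An expansion $W=\sum_{j\le N_c}w_j\rho(x_j)$ has $\|W\|_{\rm HS}\le N_c\max_j|w_j|$. The coreset term of [1, Theorem 2] is therefore at least of order $\|W\|_{\rm HS}\,a$, and part (b) gains a factor $\sqrt{K/k}$ over $Ba$.

## 6 Discussion

Keeping several examples per cell and balancing their weights gives a smaller error than keeping the centers or sampling at random. In high dimension, the worst-case gain over random sampling is governed by $(e^{\Theta(a)}-1)\sqrt{K/k}$. When every cover makes this quantity large, Theorem 3 shows that the cover alone cannot guarantee a gain.

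Some gaps remain. Without parameter sharing, our upper and lower bounds differ by $\sqrt{\log m}$. We have not determined the constant in the exponent, the optimal error for $p\ge1$ and $D>Kd_x$, or the optimal error for kernels. Theorem 3(a) bounds the generalization error and makes no claim about excess risk. Our results assume classical features and exact expectation values, and we report no numerical experiments.

## A Appendix

Hilbert spaces are real, and tensors carry the Euclidean norm. For a random vector $X$ and $q\ge2$, write $\|X\|_{L^q}=(\mathbb E\|X\|^q)^{1/q}$. In Lemmas 1 and 3, the sample and the cover are fixed.

**Lemma 1.** *For each label $y$, let $F_y(\phi)$ be a Hilbert-space-valued trigonometric polynomial of degree at most two in each angle, with $\|F_y\|\le4$. Let $h_\theta(x,y)=F_y(\phi(\theta,x))$ and $\epsilon=\|\theta-\theta'\|_\infty$. Put $\iota=1$ if encoding weights are trained, and $\iota=0$ otherwise.*

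*(a) For $s\ge0$, and for $\|x\|\le r$ if $\iota=1$,*

$$
\|\nabla_x^sh_\theta\|\le4(2\lambda)^s,\qquad
\|\nabla_x^s(h_\theta-h_{\theta'})\|\le4(2\lambda)^s(2\pi\Lambda+\iota s)\,\epsilon .
$$

*(b) We have $h_\theta(x_i,y_i)=Q_{\theta,i}+A_\theta\Phi_i$, where $Q_\theta$ is a polynomial of degree at most $p$ on each cell, and*

$$
\|A_\theta\|_{\rm HS}\le4\sqrt K\,T_p(a),\qquad
\|A_\theta-A_{\theta'}\|_{\rm HS}\le C\sqrt K\,T_p(a)\Lambda\epsilon .
$$

*Proof.* (a) Bernstein's inequality states that differentiating a trigonometric polynomial of degree two at most doubles its supremum. Apply it repeatedly to linear functionals of $F_y$. Every partial derivative of $F_y$ of order $s$ then has norm at most $4\cdot2^s$. By the chain rule,

$$
\partial_{x_{j_1}}\cdots\partial_{x_{j_s}}h_\theta
=\sum_{j(g_1)=j_1,\dots,j(g_s)=j_s}w_{g_1}\cdots w_{g_s}\,\partial_{\phi_{g_1}}\cdots\partial_{\phi_{g_s}}F_y .
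$$

This has norm at most $4\cdot2^s\Omega_{j_1}\cdots\Omega_{j_s}$. Summing the squares gives the first bound.

Replacing $\theta$ by $\theta'$ changes the product of weights by at most $\iota s\epsilon|\bar w_{g_1}\cdots\bar w_{g_s}|$. It changes the angles by

$$
\|\phi-\phi'\|_1\le(\pi J+\iota\lambda r)\epsilon\le\pi\Lambda\epsilon,
$$

and hence changes each derivative of $F_y$ of order $s$ by at most $4\cdot2^{s+1}\pi\Lambda\epsilon$. The second bound follows by the same summation.

(b) If $a=0$, then $h_\theta$ is constant on each cell and we take $A_\theta=0$. Otherwise, expand the entire function $h_\theta(\cdot,y)$ at each center, with $y$ the label of the cell. Let $Q_\theta$ collect the terms of degree at most $p$. The remainder is $A_\theta\Phi_i$, where the block of $A_\theta$ for cell $j$ and order $s>p$ is

$$
\sqrt{\frac{T_p(a)}{a^s\,s!}}\;\delta_c^s\,\nabla_x^sh_\theta(c_j,y).
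$$

By (a), this block has squared norm at most $16T_p(a)a^s/s!$. Summing over $j$ and $s$ bounds $A_\theta$.

For the difference, each term acquires the factor $(2\pi\Lambda+\iota s)^2\epsilon^2$. Using $s^2\le2s(s-1)$ for $s\ge p+3$, we get

$$
\sum_{s>p}s^2\frac{a^s}{s!}\le\big((p+2)^2+2a^2\big)T_p(a).
$$

When $\iota=1$ we have $a\le4\lambda r$, so the right side is at most $C\Lambda^2T_p(a)$. ∎

**Lemma 2.** *Let $V\subseteq\mathbb R^\nu$ be a subspace of dimension at least $3\nu/4$. In expected polynomial time one can sample $\xi\in V\cap[-1,1]^\nu$, with at least $\nu/4$ entries equal to $-1$, such that $\|\langle\xi,z\rangle\|_{L^q}\le C\sqrt q\,\|z\|$ for all $z$ and $q\ge2$.*

*Proof.* Start at $\xi=0$, and call a coordinate frozen once it equals $\pm1$. While fewer than $\nu/2$ coordinates are frozen, take the following step. The vectors of $V$ that vanish on the frozen coordinates form a space of dimension at least $\nu/4$. Let $g$ be the sum of an orthonormal basis of this space with independent random signs. Let $\tau$ be the largest number at most $\nu^{-1/2}$ for which both $\xi\pm\tau g$ lie in the cube. Move to $\xi+\tau g$.

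The number $\tau$ is unchanged under $g\mapsto-g$. Given the past, we therefore have

$$
\mathbb Ee^{\tau\langle g,z\rangle}=\mathbb E\cosh(\tau\langle g,z\rangle)
\le\mathbb E\cosh(\nu^{-1/2}\langle g,z\rangle)\le e^{\|z\|^2/(2\nu)} .
$$

Consider $\|\xi\|^2$ plus the number of frozen coordinates, which is at most $2\nu$. Condition on the pair $\pm g$. If $\tau=\nu^{-1/2}$, then $\|\xi\|^2$ grows by $\|g\|^2/\nu\ge1/4$ in expectation. Otherwise one of the two signs freezes a new coordinate, and $\|\xi\|^2$ does not decrease in expectation. The expected number of steps is thus at most $8\nu$.

Stop the walk after at most $16\nu$ steps. The stopped walk satisfies $\mathbb Ee^{\langle\xi,z\rangle}\le e^{8\|z\|^2}$, and it has finished with probability at least $1/2$. Restart until it finishes, which at most doubles each absolute moment. Finally, replace $\xi$ by $-\xi$ if most frozen entries are $+1$. ∎

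**Lemma 3.** *Algorithm 1 returns a coreset of size $k$. Put $v_i=\gamma_i-1/N_t$, and let $h_i$ be fixed vectors in a Hilbert space. Then*

$$
\Big\|\sum_iv_ih_i\Big\|_{L^q}\le C\sqrt{q/k}\,\max_i\|h_i\|. \tag{4}
$$

*If $h_i=Q_i+A\Phi_i$, where $Q$ is a polynomial of degree at most $p$ on each cell, then*

$$
\Big\|\sum_iv_ih_i\Big\|_{L^q}\le\frac{C\sqrt q\,\|A\|_{\rm HS}}{k},
\qquad\text{and always}\qquad
\Big\|\sum_iv_ih_i\Big\|\le\frac{C\|A\|_{\rm HS}}{\sqrt k}. \tag{5}
$$

*Proof.* In each round, the polynomials impose at most $k/16\le|I|/8$ constraints. Since $\operatorname{tr}\mathsf G_{I\times I}\le|I|$, the eigenvectors impose at most $|I|/8$ more. Hence Lemma 2 applies, and at least $n/8$ weights become zero. The weights stay nonnegative, and their sum is preserved because $\mathcal P$ contains the constants.

Every weight in $I$ is at most $2/n$. Conditionally on earlier rounds, the increment $\Delta$ therefore satisfies

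$$
\|\langle\Delta,z\rangle\|_{L^q}\le\frac{C\sqrt q}{n}\|z\|\quad(z\in\mathbb R^I),
\qquad \|\Delta\|\le\frac2{\sqrt n}. \tag{6}
$$

Suppose first that $h$ is scalar. In general, we apply (6) to $z=(h_i)_{i\in I}$. If $h_i=Q_i+A\Phi_i$, we instead let $z$ be the projection of $(A\Phi_i)_{i\in I}$ onto the eigenvectors of $\mathsf G_{I\times I}$ with eigenvalue at most $8$. The constraints give $\sum_i\Delta_ih_i=\langle\Delta,z\rangle$, and $\|z\|\le\sqrt8\,\|A\|$.

For vector-valued $h$, apply these bounds to each coordinate and sum the squares, using the triangle inequality in $L^{q/2}$. This proves (4) and (5) for one round, with $\Delta$ and $n$ in place of $v$ and $k$.

For each integer $t\ge0$, at most one round begins with $k(8/7)^t<n\le k(8/7)^{t+1}$. Whether a round does so is determined before its increment is drawn. Its contribution thus obeys the one-round bounds with $k(8/7)^t$ in place of $n$. Summing the geometric series over $t$ completes the proof. ∎

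### A.1 Proof of Theorem 1

We use a standard chaining bound. Suppose that $Z_\theta$ is continuous on $[-1,1]^m$ and that, for all $q\ge2$,

$$
\|Z_\theta\|_{L^q}\le\sigma\sqrt q,\qquad
\|Z_\theta-Z_{\theta'}\|_{L^q}\le\sigma\sqrt q\,\Lambda\|\theta-\theta'\|_\infty .
$$

Then, with probability at least $1-\delta$,

$$
\sup_\theta|Z_\theta|\le C\sigma\sqrt{D+\log(1/\delta)}. \tag{7}
$$

To see this, take nets of mesh $2^{-t}/\Lambda$ and size at most $(2^{t+1}\Lambda)^m$ for $t\ge0$. Link each point to a nearest point of the preceding net. By a union bound, the values on net $0$ and the increments along the links at level $t$ are all at most

$$
C\sigma2^{-t}\sqrt{m\log(2^{t+1}\Lambda)+\log(1/\delta)}.
$$

Summing over $t$ gives (7).

Each rotation acts on states as a trigonometric polynomial of degree one in its angle. Hence Lemma 1 applies to $F_y=(f-y)^2$.

By Lemma 1(a) with $s=0$ and Hoeffding's inequality, (7) applies to $R-R_e$ with $\sigma=C/\sqrt{N_t}$. This gives the first term of (3).

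Now fix the sample and the cover, and let $Z_\theta=R_c-R_e$. Lemma 1(a) and (4) allow $\sigma=C/\sqrt k$. Lemma 1(b) and (5) allow $\sigma=C\sqrt K\,T_p(a)/k$. The smaller of these is $C\Gamma_p(a)/\sqrt k$, and we apply (7) with this value.

Moreover, $|Z_\theta|\le4$, and the second part of (5) gives $|Z_\theta|\le CT_p(a)\sqrt{K/k}$. Thus $|Z_\theta|\le C\Gamma_p(a)$ always. Using failure probability $\delta/2$ in each application of (7) proves (3). ∎

### A.2 Proof of Theorem 2

We use two tools. The first is the deterministic sparsification theorem of [18]. If $\|\Psi\|\le1$ and $\|\Psi\|_{\rm HS}^2\le2k$, one can compute in polynomial time a diagonal matrix $S$ with $O(k)$ nonzero entries such that

$$
\|(S\Psi)^{\top}S\Psi-\Psi^{\top}\Psi\|\le1/2. \tag{8}
$$

For the second, suppose that $|g_\theta|\le L$ and $|g_\theta-g_{\theta'}|\le L\Lambda\|\theta-\theta'\|_\infty$. Let $\widehat{\mathbb E}$ be the average over $n$ independent draws. With probability at least $1-\delta$, every $\theta$ satisfies

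$$
\mathbb Eg_\theta^2\le C\,\widehat{\mathbb E}g_\theta^2+CL^2\,\frac{m\log(\Lambda n)+\log(1/\delta)}{n}. \tag{9}
$$

Indeed, Chernoff's bound gives $\Pr[\widehat{\mathbb E}g^2\le\mathbb Eg^2/2]\le\exp(-n\mathbb Eg^2/(8L^2))$ for a fixed $g$. Take a union bound over a net of mesh $1/(\Lambda n)$, and pass to all $\theta$ using $(s+t)^2\le2s^2+2t^2$.

*The selection.* Realize the $\Phi_i$ in $\mathbb R^{N_t}$ by factoring $\mathsf G$, and let $X$ have rows $\Phi_i/\sqrt{N_t}$. Let the columns of $U$ be an orthonormal basis of $\mathcal P$. Put

$$
Y=(\mathrm{Id}-UU^{\top})X,\qquad E=Y^{\top}Y+\mathrm{Id}/k,\qquad \Psi=[\,U,\ YE^{-1/2}\,].
$$

The two blocks have orthogonal ranges, so $\|\Psi\|\le1$. Also $\|\Psi\|_{\rm HS}^2\le k/16+k\|Y\|_{\rm HS}^2\le2k$. Select the support of $S$ in (8), the centers of the cover, and $k$ independent uniform draws from the training set. Let $\theta$ have zero loss on all of them.

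*First bound on $R_e$.* Apply Lemma 1(b) to $f-y$. The residual vector divided by $\sqrt{N_t}$ has the form $U\alpha+YA$, where $\|A\|\le4\sqrt K\,T_p(a)$. It equals $\Psi z$ for $z=(\alpha,E^{1/2}A)$, and

$$
\|\Psi z\|^2=R_e,\qquad \|z\|^2=R_e+\|A\|^2/k.
$$

Since $S\Psi z=0$, (8) gives $R_e\le\|z\|^2/2$, that is, $R_e\le\|A\|^2/k$. Together with $R_e\le4$, this yields $R_e\le16\,\Gamma_p(a)^2$.

*Second bound on $R_e$.* For $i$ in cell $j$, define $g_\theta(i)=f_\theta(x_i)-f_\theta(c_j)$. By Lemma 1(a) with $s=0,1$, (9) applies with $L=C\min\{1,a\}$ and $n=k$. Zero loss at the centers makes $g_\theta$ equal to the residual. Hence $\widehat{\mathbb E}g_\theta^2=0$ and $\mathbb Eg_\theta^2=R_e$, which gives the second entry of the minimum.

Finally, apply (9) to $f_\theta(x)-y$ with $n=N_t$ and $L=C$, to bound $R$ in terms of $R_e$. A union bound completes the proof. ∎

### A.3 Proof of Theorem 3

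The circuits below use intermediate measurements and classical control. These are fixed channels, and they can be made unitary with ancillas. The output is the mean of a $\pm1$ bit.

**The data.** Let $N$ be the power of two with $2k\le N<4k$, and put

$$
\kappa=\lfloor\log_2K\rfloor,\quad
\kappa'=\min\{\lfloor a_0/11\rfloor,\ \log_2N-\kappa\},\quad
n=\frac N{2^{\kappa+\kappa'}},\quad
\eta=\frac{\min\{1,a_0\}}4 .
$$

Then $1/n\ge\min\{1,Ke^{a_0/16}/(16k)\}$. We have $T_p(a_0/32)\le e^{a_0/32}$ always, and $T_p(a_0/32)\le a_0^{p+1}$ for $a_0\le1$. Therefore

$$
\eta^{p+1}/\sqrt n\ge c_p\,\Gamma_p(a_0/32). \tag{10}
$$

The distribution is uniform on $N$ points with a common label. Each point has an address $\alpha$ of $\kappa+\kappa'$ bits and one of $n$ local parts. The first $\kappa$ address bits have encoding weight $\kappa^{-1/2}$, and the others have weight one. A bit of weight $w$ is stored as a feature in $\{0,\pi/w\}$, so one $X$ rotation reads it exactly.

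The local parts will have norm $\eta$ and nonnegative inner products, and their squared encoding weights will sum to one. Thus $\lambda^2\le\kappa'+2$. Grouping the points by their first $\kappa$ bits gives a $K$-cover of any sample with

$$
a\le2\sqrt{(\kappa'+2)(\pi^2\kappa'+2\eta^2)} .
$$

The right side is $4\eta$ if $\kappa'=0$, and at most $11\kappa'$ otherwise. In both cases $a\le a_0$.

Let $\bar n$ be the largest power of two not exceeding $d_x/(2p+2)$. For suitable constants, the hypotheses give $\bar n\ge2$, $n\le8k/K\le\bar n^{p+1}$ and $\log_2N\le d_x/2$. We will use at most $(p+1)\bar n$ local features, so the points fit in $\mathbb R^{d_x}$.

**Two subroutines.** Let $\ell=\lfloor\log_2(1+J/m)\rfloor$. Phase estimation with $2^\ell-1$ uses of a parameter returns $\ell$ bits, and any prescribed outcome is certain for a suitable value of that parameter. Two disjoint groups of $\lfloor m/2\rfloor$ parameters thus produce independent strings $t,t'$, whose laws do not depend on $x$. Each string has

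$$
b=\lfloor m/2\rfloor\,\ell\ge D_0/6\ge12\log_2N
$$

bits.

The second subroutine is the usual GHZ sensor. Given signs $\sigma$, prepare $(|\sigma\rangle+|{-\sigma}\rangle)/\sqrt2$, where $Z_i|\sigma\rangle=\sigma_i|\sigma\rangle$, and apply $e^{-iwx_iZ_i/2}$ to each qubit. The relative phase is $w\langle\sigma,x\rangle$, so a measurement gives a bit of mean $\sin(w\langle\sigma,x\rangle)$.

**Part (a): the patterns.** Write $n=n_0\cdots n_p$, with each $n_j\le\bar n$ a power of two and $n_0=\min\{n,\bar n\}$. The local part indexed by $(i_0,\dots,i_p)$ is the concatenation of the vectors $\eta e_{i_j}/\sqrt{p+1}\in\mathbb R^{n_j}$. The features in block $j$ have weight $((p+1)n_j)^{-1/2}$.

Run one sensor on each block, with signs determined by $t$. In block $0$ the signs may also depend on the address. The product of the sensor bits has mean $\beta\chi_t$, where

$$
\chi_t(\alpha,i_0,\dots,i_p)=\sigma^{(0)}_{\alpha,i_0}\prod_{j=1}^p\sigma^{(j)}_{i_j},
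\qquad
\beta=\prod_{j=0}^p\sin\frac{\eta}{(p+1)\sqrt{n_j}} .
$$

We have $c_p\eta^{p+1}/\sqrt n\le\beta\le1/4$. The number of pairs $(\alpha,i_0)$ is

$$
N_1=\min\{N,2^{\kappa+\kappa'}\bar n\}\ge c_p\min\{k,Kd_x\}.
$$

We now choose the map from strings to signs so that

$$
\max_t\langle\chi_t,v\rangle\ge c_p\|v\|_1\sqrt{\min\{b,N_1\}/N}
\qquad\text{for every }v\in\mathbb R^N. \tag{11}
$$

For $j\ge1$, let $\sigma^{(j)}$ range over a four-wise independent family, obtained from one bit of the polynomials of degree at most three over $\mathbb F_{n_j}$. If $n_j=1$, take $\sigma^{(j)}=1$. These families use at most $4\log_2N\le b/2$ bits of $t$ in total. The second and fourth moments give

$$
\mathbb E|\langle\sigma^{(j)},z\rangle|\ge\|z\|_2/\sqrt3\ge\|z\|_1/\sqrt{3n_j}.
$$

Contract the indices $i_1,\dots,i_p$ of $v$ one at a time, choosing signs for which the $\ell_1$ norm is at least its average. This leaves a vector $v'\in\mathbb R^{N_1}$ with

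$$
\|v'\|_1\ge\|v\|_1\sqrt{N_1/(3^pN)} . \tag{12}
$$

Next, we claim that for every power of two $\nu\ge2$ there is a table of $\nu^6$ sign vectors such that each $z\in\mathbb R^\nu$ has a table entry $\sigma$ with

$$
\langle\sigma,z\rangle\ge\sqrt{\frac{\log_2\nu}{8\nu}}\,\|z\|_1. \tag{13}
$$

Following the blocking argument of [19], split the coordinates into $\log_2\nu$ groups of size at most $2\nu/\log_2\nu$. By the Paley–Zygmund inequality and symmetry, the randomly signed sum over a group is at least half the $\ell_2$ norm of that group with probability at least $3/32>1/16$. A uniform $\sigma$ therefore satisfies (13) with probability at least $\nu^{-4}$. For a given $z$, all of $\nu^6$ independent vectors fail with probability at most $e^{-\nu^2}$. Halfspaces cut out at most $2^{\nu^2}$ subsets of $\{\pm1\}^\nu$, so a union bound proves the claim.

Let $\nu$ be the least power of two in $[2,N_1]$ with $6N_1\log_2\nu/\nu\le b/2$. It exists because $b\ge12\log_2N$. Minimality gives

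$$
\frac{\log_2\nu}{\nu}\ge\min\left\{\frac12,\frac b{24N_1}\right\}.
$$

Split $\sigma^{(0)}$ into $N_1/\nu$ pieces, and let the remaining bits of $t$ choose a table entry for each piece. Then (12) and (13) give (11). The table and the decoding circuit have polynomial size.

**Part (a): the trained model.** All labels are $1$. If $t\ne t'$, the circuit outputs $-1$. Otherwise it outputs, with equal probabilities, the product of the sensor bits or a bit of mean $\omega_t\in[-\beta,\beta]$. Its conditional mean is then

$$
f_t=(\beta\chi_t+\omega_t)/2,\qquad |f_t|\le\beta .
$$

The true risk of $f_t$ is at most one for $\omega_t=\beta$ and at least one for $\omega_t=-\beta$. Choose $\omega_t$ to make it exactly one. This choice depends only on $\sum\chi_t$, so at most $N+1$ fixed angles are needed.

We claim that $R(\theta)\ge1$ for every $\theta$. Let $P,P'$ be the laws of the two strings, and let $\mu=1-\sum_tP_tP'_t$. Then

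$$
f_\theta=\sum_tP_tP'_tf_t-\mu.
$$

Let $t^*$ maximize $P_tP'_t$. By the Cauchy–Schwarz inequality,

$$
1-\mu\le\sqrt{P_{t^*}P'_{t^*}}\,\sum_t\sqrt{P_tP'_t}\le\sqrt{P_{t^*}P'_{t^*}} .
$$

Hence $P_{t^*}P'_{t^*}\ge1-2\mu$, and the other products sum to at most $\mu$. It follows that, pointwise,

$$
f_\theta\le f_{t^*}+3\beta\mu-\mu\le f_{t^*}\le1 .
$$

Thus $R(\theta)\ge R(f_{t^*})=1$, as claimed.

Now let $\gamma$ be the given weights, viewed as a vector on the $N$ points, and put $v_i=\gamma_i-1/N$. Then $\sum_iv_i=0$. Also $\|v\|_1\ge1/2$, because at least half the points are omitted. The loss of $f_t$ is a constant minus $(1-\omega_t/2)\beta\chi_t$, so

$$
R_c(f_t)=1-(1-\omega_t/2)\,\beta\,\langle\chi_t,v\rangle .
$$

Each $f_t$ is realized by some $\theta$. Every minimizer of $R_c$ therefore has

$$
R-R_c\ge\frac\beta2\max_t\langle\chi_t,v\rangle.
$$

Combining this with (10) and (11) proves (a).

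**Part (b).** All labels are $0$. The local parts are $\eta H_i/\sqrt n$, where $H_i$ are the rows of a Hadamard matrix of order $n$. The local encoding weights are $n^{-1/2}$.

The string $t$ encodes a list of at most $\lfloor b/\log_2(2N)\rfloor$ points with distinct addresses, and invalid strings encode the empty list. If $(\alpha,i)$ is listed, then on address $\alpha$ the circuit runs the sensor with signs $H_i$. On other addresses it outputs a fair bit. By orthogonality, the mean output is $\sin\eta$ at the listed points and zero at all others. The empty list has zero risk.

Any $k$ points leave an omitted point in at least half of the $N/n$ addresses. List one omitted point from as many of these addresses as the length of the list permits. The loss on the selected points is zero, while

$$
R\ge\frac{\sin^2\eta}{N}\min\left\{\frac N{2n},\ \Big\lfloor\frac b{\log_2(2N)}\Big\rfloor\right\}.
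$$

Together with (10), this proves (b). ∎

### A.4 Proof of Theorem 4

(a) Let $h(x,y)=(\rho(x)\otimes\rho(x),\ y\rho(x),\ y^2)$. This vector has norm at most $\sqrt3$ and satisfies the hypothesis of Lemma 1. The loss is its inner product with $(W\otimes W,\,-2W,\,1)$, which has norm at most $3B^2$. Hence, uniformly in $W$,

$$
G_c\le3B^2\left(\Big\|\mathbb Eh-\frac1{N_t}\sum_ih(x_i,y_i)\Big\|+\Big\|\sum_iv_ih(x_i,y_i)\Big\|\right).
$$

The first norm has mean at most $\sqrt{3/N_t}$. By the bounded differences inequality, it is at most $C\sqrt{\log(e/\delta)/N_t}$ with probability $1-\delta/2$. By Lemmas 1(b) and 3, the second has $L^q$ norm at most $C\Gamma_p(a)\sqrt{q/k}$. Markov's inequality with $q=2\log(e/\delta)$ proves (a).

(b) The loss is bounded and $1$-Lipschitz. The Rademacher bound for linear predictors therefore gives $|R-R_e|\le CB\sqrt{\log(e/\delta)/N_t}$ uniformly in $W$, with probability $1-\delta/2$ [3].

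For the coreset error, write the loss as

$$
(1+y)-(f+1)_++2(f-y)_+-(f-1)_+ .
$$

Each increment $\Delta$ sums to zero on every cell. It thus suffices to treat one function $(f_W(x_i)-\tau_j)_+$, where $\tau_j\in[-1,1]$ is fixed on cell $j$.

Condition on the start of a round. By (6), the process $z\mapsto\sum_i\Delta_i(z_i)_+$ vanishes at zero and has sub-Gaussian increments for the metric $C\|z-z'\|/n$. Talagrand's comparison theorem, in its tail form [20], then gives, for every bounded $\mathcal Z\subseteq\mathbb R^I$,

$$
\Big\|\sup_{z\in\mathcal Z}\Big|\sum_i\Delta_i(z_i)_+\Big|\,\Big\|_{L^q}
\le\frac{C\sqrt q}{n}\,\mathbb E\sup_{z\in\mathcal Z}|\langle g,z\rangle|, \tag{14}
$$

where $g$ is a standard Gaussian vector. For $z_i=f_W(x_i)-\tau_j$, the expectation is at most $(B+1)\sqrt n$.

There is a second choice of $\mathcal Z$. Lemma 1(a), applied to $4\rho$, gives $\|\rho(x_i)-\rho(c_j)\|_{\rm HS}\le a$. Let $\zeta_j$ be $f_W(c_j)-\tau_j$ clipped to $[-Ba,Ba]$, and put

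$$
z_i=\zeta_j+f_W(x_i)-f_W(c_j).
$$

On each cell, $(z_i)_+$ differs from $(f_W(x_i)-\tau_j)_+$ by a constant, so the sum in (14) is unchanged. If $n_j$ points of $I$ lie in cell $j$, the Gaussian expectation is now at most

$$
Ba\sqrt n+Ba\sum_j\sqrt{n_j}\le2Ba\sqrt{Kn}.
$$

One round therefore contributes at most $CB\min\{1,a\sqrt K\}\sqrt{q/n}$ in $L^q$. Summing over rounds as in Lemma 3 and applying Markov's inequality proves (b). ∎
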